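\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\ph}{\varphi}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\one}{\mathbf 1}
\newcommand{\K}{\mathcal K}
\newcommand{\Kb}{\bar{\mathcal K}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\newcommand{\Erel}{E_{\mathrm{rel}}}
\newcommand{\Iind}{I_{\mathrm{ind}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\quad}

\title{Distributed Compression Beyond the FQSW\\ and Squashed Entanglement Bounds}
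\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ senders who must deliver many copies of a finite-dimensional state $\rho$ to a
receiver, with no auxiliary entanglement, no communication among themselves, and fidelity tending
to one on the whole block. We enlarge the achievable region of Avis, Hayden and Savov and prove two
new outer bounds. With our protocol, $\log D$ qubits per sender and copy suffice when $\rho$ has
rank $D$, whatever the local dimensions. In fixed dimension the rates also tend to zero as $\rho$
approaches a pure state, which disproves the conjecture of Horodecki, Oppenheim and Winter that
mutual independence vanishes generically. The first outer bound says that no protocol saves more
than half the regularized relative entropy of entanglement per sender over the fully quantum
Slepian-Wolf region. The second shows that, for fixed $m$, the worst-case sum rate over sources of
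rank at most $D$ is $m\log D-O(\log\log D)$.
\end{abstract}

\section{Introduction}

A basic question of information theory is how much is lost when correlated data must be compressed
in separate places. For classical sources, Slepian and Wolf showed that the total rate does not
suffer at all \cite{SW}. For quantum sources it can \cite{ADHW04}, because whatever the senders
leave behind has to be jointly independent of the reference that purifies the source.

The standard method is the fully quantum Slepian-Wolf (FQSW) protocol \cite{FQSW}. Avis, Hayden
and Savov \cite{AHS} found the polyhedron of rates that it achieves for $m$ senders, and proved
that its sum rate exceeds the optimum by at most the multiparty squashed entanglement. The two
bounds meet on separable states. Close to an entangled pure state they are far apart: the achievable
sum rate is about half the sum of the local entropies, while the lower bound is about zero.

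The closest later work is that of Horodecki, Oppenheim and Winter \cite{HOW}. They showed that
when each sender shares free entanglement with the receiver, the saving in the sum rate equals a
multi-letter quantity called mutual independence. They proved it positive for some specially
structured states and conjectured that it is zero outside a set of measure zero. This would make
the FQSW rates optimal for almost every source. They also proposed the relative entropy of
entanglement as an upper bound, but their argument depends on a conjecture about negativity.
Brand\~ao and Oppenheim \cite{BO} gave a regularized formula for a one-sided relaxation of mutual
independence.

In this paper we improve both sides of the picture, in exactly the model of \cite{AHS}. We give a
protocol that beats the FQSW sum rate on a neighborhood of every entangled pure state, so the
measure-zero conjecture is false. We prove the relative entropy bound unconditionally and for any
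number of senders. We also prove an outer bound of a different shape, which shows that our
protocol is optimal to leading order for the worst source of a given large rank. We do not
determine the rate region of a general source.

Section \ref{sec:dc} sets up the problem, outlines the protocol and states the results. The inner
bound, Theorem \ref{thm:inner}, is proved in Section \ref{sec:inner}. Sections \ref{sec:info} and
\ref{sec:rel} relate multiparty information to the relative entropy of entanglement. The outer
bounds, Theorems \ref{thm:rel} and \ref{thm:helper}, are proved in Section \ref{sec:outer}.

\step{Notation:}
All systems are finite dimensional, $d_A$ is the dimension of $A$, and logarithms are base two.
We write $H$ for the von Neumann entropy, $h$ for the binary entropy, $D(\cdot\|\cdot)$ for the
relative entropy, and $F(\omega,\alpha)=\|\omega^{1/2}\alpha^{1/2}\|_1^2$ for the fidelity of two
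positive operators. For $\K\subseteq[m]=\{1,\dots,m\}$, the complement is $\Kb$, the system $W_\K$
consists of the $W_i$ with $i\in\K$, and $W=W_{[m]}$. The multiparty information is
\[
 I[W_\K]=\sum_{i\in\K}H(W_i)-H(W_\K).
\]
The sandwiched R\'enyi mutual information of order two is
\[
 I_2(W;R)_\omega=\log\Tr\big[\omega\,\omega_0^{-1/2}\,\omega\,\omega_0^{-1/2}\big],
 \qquad \omega=\omega^{WR},\quad\omega_0=\omega^W\ox\omega^R,
\]
with inverses taken on the support. It cannot increase when a channel acts on $W$ \cite{MDSFT}.
Finally, $\vec1=(1,\dots,1)$.

\section{Multiparty Distributed Compression}\label{sec:dc}

Let $m\ge2$, and let $\ket\ph^{A_1\cdots A_mR}$ purify the source $\rho=\ph^A$. We take
$\tau=\ph^R$ to be invertible. Sender $i$ applies a channel $A_i^n\to C_i$ to her share of
$\ph^{\ox n}$. The receiver, Charlie, applies a channel $C_1\cdots C_m\to A^n$.

\begin{definition}[The rate region]
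A tuple $\vec Q=(Q_1,\dots,Q_m)$ is achievable if such channels exist for all large $n$, with
$\log d_{C_i}\le nQ_i$, for which the fidelity of the final state on $A^nR^n$ with $\ph^{\ox n}$
tends to one. The closure of the set of achievable tuples is denoted by $\cR(\rho)$.
\end{definition}

\subsection{The FQSW region and mutual independence}\label{sec:known}

Put
\[
 c_\K=\frac12\Big[\sum_{i\in\K}H(A_i)+H(R)-H(RA_\K)\Big]_\ph,\qquad
 P(\rho)=\Big\{\vec Q:\ \sum_{i\in\K}Q_i\ge c_\K\ \text{ for all }\K\subseteq[m]\Big\}.
\]
Avis, Hayden and Savov proved that $P(\rho)\subseteq\cR(\rho)$, and that every
$\vec Q\in\cR(\rho)$ satisfies
\begin{equation}\label{eq:ahs}
 \sum_{i=1}^mQ_i\ge c_{[m]}-\Esq(\rho),\qquad
 \Esq(\rho)=\frac12\inf_E\Big[\sum_iH(A_i|E)-H(A|E)\Big],
\end{equation}
where $E$ ranges over extensions of $\rho$.\footnote{In \cite{AHS} the bound is stated for every
$\K$, with the squashed entanglement of the marginal on $A_\K$. For proper subsets this needs a
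correction, since the proof covers only extensions obtained from $R$. The three-qubit GHZ state is
pure and needs no communication, although $c_{\{1,2\}}=1/2$ and its two-party marginal is
separable. We compare only with the case $\K=[m]$, which is unaffected.}

Call a sequence of local channels $A_i^n\to W_i$ \emph{decoupling} if $\log d_W=O(n)$ and the
output $\omega$ obtained from $\ph^{\ox n}$ satisfies
$\|\omega^{WR^n}-\omega^W\ox\tau^{\ox n}\|_1\to0$. The mutual independence \cite{HOW} is
\[
 \Iind(\rho)=\sup\ \liminf_{n\to\infty}\frac1{2n}I[W],
\]
with the supremum over decoupling sequences. Conjecture 4 of \cite{HOW} asserts, for $m=2$, that
$\Iind(\rho)>0$ only if some $X_1\ox X_2$, with factors not proportional to the identity, has the
same expectation in all unit vectors of the support of $\rho$. In particular it predicts
$\Iind(\rho)=0$ for all states of full rank.

\subsection{The permutation protocol}\label{sec:protocol}

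Each sender first splits every copy of $A_i$ isometrically into $B_iW_i$. The $B$ systems go to
Charlie by any existing protocol. It remains to decouple the $W$ systems from $R^n$. After adding
a little depolarizing noise, the senders proceed as follows.
\begin{enumerate}
\item They arrange the copies in $N$ \emph{frames}, each consisting of $k$ \emph{rows} of $L$
copies.
\item In a vanishing fraction of the frames they overwrite a few positions with product states.
The number of times that each such state is used is random, and is chosen privately by one sender.
\item The group $\Gamma=S_k\wr S_N$ permutes the rows within each frame and permutes the frames.
Each sender decomposes her space under $\Gamma$ as $\bigoplus_\lambda V_\lambda\ox U_\lambda$,
where the $V_\lambda$ are distinct irreducible representations and the $U_\lambda$ are multiplicity
spaces. She embeds it in $(\bigoplus_\lambda V_\lambda)\ox(\bigoplus_\lambda U_\lambda)$ and sends
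the first factor.
\end{enumerate}

The last step costs about $\frac12\log|\Gamma|$ qubits. What a sender keeps is unchanged if her
input is permuted by an element of $\Gamma$. We may therefore analyze the protocol as if all the
senders had applied the same secret random permutation, although they share no key. Permutations
cannot hide quantities such as the number of rows of each type. The second step takes care of
these, and most of the proof is devoted to showing that it drives the trace distance to zero.

Several ingredients have precedents. Local splitting into representation and multiplicity spaces
is used in universal entanglement concentration \cite{MH}. Hiding a correlated system among
uncorrelated ones is the convex split idea of \cite{ADJ}. The cycle expansion in
Lemma \ref{lem:frame} is familiar from the alignment and detection of shuffled databases
\cite{CMK,KN}. Padding followed by a shuffle appears in Lami's blurring technique \cite{Lami}, in
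\cite{Replica}, and in the shuffle model of differential privacy. The particular difficulty here
is that separated senders cannot prepare fresh copies of an entangled state to use as padding.

\subsection{Statement of Results}

We begin with the inner bound.

\begin{theorem}\label{thm:inner}
Let $\ket\omega^{BWR}$ be obtained from $\ket\ph^{AR}$ by local isometries $A_i\to B_iW_i$. Then
\[
 \cR(\omega^B)+\tfrac12I_2(W;R)_\omega\,\vec1\ \subseteq\ \cR(\rho).
\]
In particular, $\vec Q\in\cR(\rho)$ whenever, for all $\K\subseteq[m]$,
\[
 \sum_{i\in\K}Q_i\ge\frac12\Big[\sum_{i\in\K}H(B_i)+H(WR)-H(WRB_\K)\Big]_\omega
 +\frac{|\K|}2\,I_2(W;R)_\omega .
\]
\end{theorem}

The second statement follows from the first and $P(\omega^B)\subseteq\cR(\omega^B)$. Trivial $W$
gives back $P(\rho)$.

For the first outer bound, let $\Erel(\rho)$ be the minimum of $D(\rho\|\varsigma)$ over fully
separable states $\varsigma$, and let
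$\Erel^\infty(\rho)=\lim_n\frac1n\Erel(\rho^{\ox n})\le\Erel(\rho)$.

\begin{theorem}\label{thm:rel}
Every $\vec Q\in\cR(\rho)$ satisfies
\[
 \sum_{i\in\K}Q_i\ge c_\K-\frac{|\K|}2\,\Erel^\infty(\rho)\qquad\text{for all }\K\subseteq[m].
\]
Equivalently, $\cR(\rho)+\frac12\Erel^\infty(\rho)\vec1\subseteq P(\rho)$. Moreover,
$\Iind(\rho)\le\frac m2\Erel^\infty(\rho)$.
\end{theorem}

For $m=2$ the last inequality is the one proposed in \cite{HOW}. The coefficient cannot be lowered
for any $m$: the $m$-qubit GHZ state needs no communication and has $c_{[m]}=m/2$ and $\Erel\le1$.
The theorem can improve on \eqref{eq:ahs} by an arbitrarily large amount, as we show in
Section \ref{sec:rel}.

The second outer bound has facets that are not parallel to those of $P(\rho)$.

\begin{theorem}\label{thm:helper}
For $\K\subseteq[m]$ and $\mu\ge0$ let
$g_\K(\mu)=\sup\,[I(U;R)-\mu I(U;A_\K R)]$, where the supremum is over extensions of
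$\ph^{A_\K R}$ to a further system $U$. Every $\vec Q\in\cR(\rho)$ satisfies
\[
 \sum_{i\in\K}Q_i+\mu\sum_{i\in\Kb}Q_i\ge H(R)_\ph-\tfrac12\,g_\K(\mu).
\]
\end{theorem}

Theorems \ref{thm:inner} and \ref{thm:helper} together give the worst-case cost of a source of
given rank, up to lower-order terms.

\begin{corollary}[Low rank]\label{cor:rank}
If $\rho$ has rank at most $D$, then $(\log D)\vec1\in\cR(\rho)$. Conversely, for all $m,D\ge2$
there is a source of rank at most $D$ for which every $\vec Q\in\cR(\rho)$ has
\[
 \sum_iQ_i\ge m\log D-\frac m2\log\lceil\log D\rceil-m^2 .
\]
\end{corollary}

For that source, with $m$ fixed and $D$ large, the FQSW sum rate grows like $\frac m2\log^2D$,
and the right side of \eqref{eq:ahs} is at most $\frac{m+1}2\log D$. So neither of the bounds of
\cite{AHS} has the correct leading term.

\begin{corollary}[Nearly pure sources]\label{cor:pure}
Suppose that $\rho$ has an eigenvalue at least $1-p$, where $0<p<1$, and let $\eta=p^{1/(2m+2)}$.
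Then $\cR(\rho)$ contains the tuple
\[
 Q_i=h(\eta)+2\eta\log d_{A_i}+\tfrac12\log(1+6d_A^2\eta).
\]
In fixed dimension, $\Iind$ is continuous at every pure state and positive on a neighborhood of
every entangled pure state. In particular, Conjecture 4 of \cite{HOW} is false.
\end{corollary}

\section{Proof of the Achievable Rates}\label{sec:inner}

Theorem \ref{thm:inner} reduces to the following statement.

\begin{proposition}[Local decoupling]\label{prop:dec}
Let $\omega$ be a state on $W_1\cdots W_mR$ with $\omega^R=\tau$ and
$\omega\ge\delta\,\one\ox\tau$ for some $\delta>0$. Let $r>I_2(W;R)_\omega$. There are channels
$\mathcal N_i$ acting on $W_i^n$, each with a Stinespring environment of at most $nr/2+o(n)$
qubits, and states $\zeta_n$ such that
\[
 \big\|(\mathcal N_1\ox\cdots\ox\mathcal N_m)(\omega^{\ox n})-\zeta_n\ox\tau^{\ox n}\big\|_1\to0 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:inner}]
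Apply to each $W_i$ the channel that replaces its input by the maximally mixed state with
probability $\eta>0$. This does not increase $I_2(W;R)$, and the new state satisfies the hypothesis
of the proposition with $\delta=\eta^m/d_W$. The channel applies a uniformly random Weyl operator
with probability $\eta$, so its environment has entropy at most $h(\eta)+2\eta\log d_{W_i}$.

The senders transmit these environments by Schumacher compression, and transmit the $B$ systems at
any rates achievable for $\omega^B$. After Charlie decodes, the global pure state has been
disturbed by $o(1)$ in trace norm. The senders also apply the $\mathcal N_i$ and transmit their
environments. Up to an error $o(1)$, Charlie now holds the purifying system of
$\zeta_n\ox\tau^{\ox n}$. By Uhlmann's theorem he can recover $\ph^{\ox n}$ with fidelity tending
to one. Let $\eta\to0$ and $r\to I_2(W;R)_\omega$.
\end{proof}

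We now prove Proposition \ref{prop:dec}. Constants may depend on $\omega$ and $r$ but not on $n$,
which is always taken large.

\step{Preliminaries}
Choose
\[
 k=\Big\lceil\frac{\log n}{\sqrt{\log\log n}}\Big\rceil,\quad
 L=\Big\lfloor\frac{\log k}r\Big\rfloor,\quad \ell=kL,\quad
 N=\lfloor n/\ell\rfloor,\quad \epsilon=2^{-k}.
\]
A frame contains $\ell$ copies. These choices give $L\to\infty$, $N=n^{1-o(1)}$ and
\begin{equation}\label{eq:param}
 \log n=o(\ell),\qquad k\log L=o(\log n),\qquad \epsilon\log n\to0 .
\end{equation}

Let $\sigma=\omega^W$, which is invertible, and put $\omega_0=\sigma\ox\tau$ and
$\Delta=\omega-\omega_0$. If $\zeta$ is any state on $WR$ with $\zeta^R=\tau$, the average of its
$d_W^2$ Weyl conjugates is $\one/d_W\ox\tau$. Hence
\begin{equation}\label{eq:dom}
 \zeta\le d_W\,\one\ox\tau\le\kappa\,\omega,\qquad \kappa=d_W/\delta .
\end{equation}

For Hermitian operators on any collection of copies of $W$ and $R$, define
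\[
 \langle X,Y\rangle=\Tr[X\nu^{-1/2}Y\nu^{-1/2}],\qquad \|X\|_2^2=\langle X,X\rangle,
\]
where $\nu$ has a factor $\sigma$ for each copy of $W$ and a factor $\tau$ for each copy of $R$.
This weighted norm is multiplicative under tensor products and monotone on positive operators.
H\"older's inequality gives $\|X\|_1\le\|X\|_2$. Permutations of the copies of $W$ are isometries,
so averaging over a group of them is an orthogonal projection. All orthogonality claims below come
from one observation: if the partial trace of $X$ over some subsystem vanishes, and $Y$ contains
that subsystem's part of $\nu$ as a tensor factor, then $\langle X,Y\rangle=0$. For example,
$2^{I_2(W;R)}=\|\omega\|_2^2=1+\|\Delta\|_2^2$.

We write $X^S$ for a tensor product of copies of $X$ in the positions $S$. A Hermitian operator on
a frame is \emph{centered} if its partial traces over $W^\ell$ and over $R^\ell$ both vanish.

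\step{Step 1: Permuting the Rows}
Let $\cS$ average over the $k!$ permutations of the rows of a frame, acting on the $W$ systems
only. Put
\[
 \Sigma=\sigma^{\ox\ell},\qquad T=\tau^{\ox\ell},\qquad \Omega_0=\Sigma\ox T,\qquad
 \Omega=\cS(\omega^{\ox\ell}).
\]
Expanding $\omega=\omega_0+\Delta$ gives
\[
 \Omega=\sum_{s=0}^\ell F_s,\qquad
 F_s=\sum_{|S|=s}\cS\big(\Delta^S\ox\omega_0^{S^c}\big).
\]
Here $F_0=\Omega_0$ and the other $F_s$ are centered. Terms with different $S$ are orthogonal,
because $\Tr_R\Delta=0$ and $\cS$ does not move the $R$ systems.

\begin{lemma}[Decay in the degree]\label{lem:frame}
There is a constant $\beta\in(0,1)$ such that $\sum_s\beta^{-s}\|F_s\|_2^2\le4^k$.
\end{lemma}

\begin{proof}
By \eqref{eq:dom}, $\omega_x=\omega_0+x\Delta$ is a state for $1\le x\le1+1/\kappa$. Its marginals
are $\sigma$ and $\tau$. Fix such an $x>1$ with $\|\omega_x\|_2^2\le2^r$, and set $\beta=x^{-2}$.
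The sum to be bounded is then $\|\cS(\zeta^{\ox k})\|_2^2$, where $\zeta=\omega_x^{\ox L}$ is a
state of one row.

Take a Schmidt decomposition $\zeta=\sum_a\sqrt{\lambda_a}\,e_a\ox f_a$, with the $e_a$ and the
$f_a$ Hermitian and orthonormal for our inner product. Then
$\sum_a\lambda_a=\|\zeta\|_2^2\le2^{rL}\le k$. We claim also that $\lambda_a\le1$. Write
$\hat X=\nu^{-1/2}X\nu^{-1/2}$. The map
\[
 Y\mapsto(\sigma^{\ox L})^{-1/2}\,\Tr_{R^L}[\zeta(\one\ox Y)]\,(\sigma^{\ox L})^{-1/2}
\]
is positive and unital, and sends $\hat f_a$ to $\sqrt{\lambda_a}\,\hat e_a$. The analogous map in
the other direction sends $\hat e_a$ to $\sqrt{\lambda_a}\,\hat f_a$. Positive unital maps contract
the operator norm of Hermitian operators, which proves the claim.

Since $\cS$ is an orthogonal projection,
\begin{align*}
 \|\cS(\zeta^{\ox k})\|_2^2=\langle\zeta^{\ox k},\cS(\zeta^{\ox k})\rangle
 &=\frac1{k!}\sum_{\pi\in S_k}\ \prod_{\text{cycles $\gamma$ of }\pi}\ \sum_a\lambda_a^{|\gamma|}\\
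 &\le\frac1{k!}\sum_{\pi\in S_k}k^{\#\text{cycles}(\pi)}=\binom{2k-1}k\le4^k. \qedhere
\end{align*}
\end{proof}

\step{Step 2: Structure of a Frame}
Lemma \ref{lem:frame} does not make $\Omega$ close to $\Omega_0$. It does confine nearly all of
the difference to low degree, where the senders can imitate it by local operations.

A \emph{pattern} $a$ consists of a set $S_a$ of positions in a frame and two states $\xi_a,\xi_a'$
on $W^{S_a}$. Both are tensor products of states of the individual systems $W_i$, and their factors
agree except on systems of a single sender, the \emph{owner} of the pattern. Overwriting the
positions $S_a$ with $\xi_a$ and then applying $\cS$ produces the state
\[
 \Theta_a=\cS\big(\xi_a\ox\tau^{S_a}\ox\omega^{S_a^c}\big),\quad\text{with marginals}\quad
 \Xi_a=\cS\big(\xi_a\ox\sigma^{S_a^c}\big)\ \text{ and }\ T .
\]
Define $\Theta'_a$ and $\Xi'_a$ in the same way from $\xi_a'$.

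\begin{lemma}[Frame decomposition]\label{lem:structure}
There are a number $K=n^{o(1)}$, with $K\ge2$, and a list of $M\le K$ patterns with the following
properties.
\begin{enumerate}
\item[(a)] $\Omega-\Omega_0=G+\sum_{a=1}^M(\Xi_a-\Xi_a')\ox Y_a$, where $G$ is centered,
$\|G\|_2\le\epsilon$, and each $Y_a$ is Hermitian and traceless with $\|Y_a\|_2\le K$.
\item[(b)] $\|\Theta_a-\Xi_a\ox T\|_2\le K$ and $\|\Theta_a'-\Xi_a'\ox T\|_2\le K$ for all $a$.
\item[(c)] There is a centered $G'$ with $\|G'\|_2\le\epsilon$ and $\Omega_0+G'\le K\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=t_0k$, where $t_0$ is a fixed integer with $\beta^{t_0}\le1/32$. For every constant
$C\ge1$, \eqref{eq:param} gives
\begin{equation}\label{eq:count}
 C^t\sum_{s\le t}\binom\ell s\le\Big(\frac{Ce\ell}t\Big)^t=2^{O(k\log L)}=n^{o(1)}.
\end{equation}
We take $K$ to be the left side, for a sufficiently large constant $C$.

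(a) Let $G=\sum_{s>t}F_s$. By Lemma \ref{lem:frame}, $\|G\|_2^2\le\beta^t4^k\le\epsilon^2$.

Product states span the Hermitian operators on $W$. A traceless Hermitian operator is therefore a
real combination of differences of product states. Changing one factor at a time, we can arrange
that the two states in each difference disagree for one sender only. Both partial traces of $\Delta$
vanish, so there is a fixed finite expansion
\[
 \Delta=\sum_j(\chi_j-\chi_j')\ox y_j
\]
in which $\chi_j,\chi_j'$ are such pairs and the $y_j$ are Hermitian and traceless. Insert it in
$\Delta^S$ for $1\le|S|\le t$, and multiply out the differences in all positions of $S$ except
the first. Each resulting term of $F_{|S|}$ has the form $(\Xi_a-\Xi_a')\ox Y_a$ for a pattern with
$S_a=S$. Up to sign, $Y_a$ is a product of $y_j$'s on $S$ and $\tau$'s elsewhere. Both the number
of terms and the norms $\|Y_a\|_2$ are at most $K$.

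(b) Applying \eqref{eq:dom} in each position of $S_a$ gives $0\le\Theta_a\le\kappa^t\Omega$. Hence
$\|\Theta_a\|_2\le\kappa^t2^k\le K$ by Lemma \ref{lem:frame}. The operator $\Theta_a-\Xi_a\ox T$ is
orthogonal to $\Xi_a\ox T$, so its norm is at most $\|\Theta_a\|_2$. The same applies to
$\Theta'_a$.

(c) We use the Meixner polynomials \cite[\S9.10]{KLS},
\[
 p_j(s)=\sum_{u=0}^j\binom ju\binom su(1-1/\beta)^u,\qquad
 \sum_{s\ge0}\beta^sp_i(s)p_j(s)=\frac{\beta^{-j}}{1-\beta}\,\delta_{ij}.
\]
Let $q=\sum_{j=0}^t\beta^jp_j\big/\sum_{j=0}^t\beta^j$. Then $q(0)=1$, and the orthogonality
relation gives
\[
 \sum_{s\ge1}\beta^sq(s)^2=\frac1{1-\beta^{t+1}}-1\le2\cdot32^{-k}.
\]
Put $G'=\sum_{s\ge1}q(s)F_s$. Since $\|F_s\|_2^2\le4^k\beta^s$, we get
$\|G'\|_2^2\le2\cdot8^{-k}\le\epsilon^2$.

Write $q(s)=\sum_{u\le t}q_u\binom su$. The formula for $p_j$ and the binomial theorem give
$|q_u|\le\beta^{-t}$. Expanding $\omega=\omega_0+\Delta$ once more shows that
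$\sum_s\binom suF_s=\sum_{|S|=u}\cS(\Delta^S\ox\omega^{S^c})$, and so
\[
 \Omega_0+G'=\sum_{u\le t}q_u\sum_{|S|=u}\cS\big(\Delta^S\ox\omega^{S^c}\big).
\]
By \eqref{eq:dom}, $\pm\Delta\le\kappa\omega$, that is,
$\|\omega^{-1/2}\Delta\omega^{-1/2}\|_\infty\le\kappa$. Taking tensor powers gives
$\pm\Delta^S\le\kappa^{|S|}\omega^S$. Therefore
$\Omega_0+G'\le(\kappa/\beta)^t\sum_{u\le t}\binom\ell u\,\Omega\le K\Omega$.
\end{proof}

\step{Step 3: The Encoders}
Let $N_1=\lceil N^{3/4}\rceil$. For each pattern $a$, reserve $N_1$ frames. The owner draws $J_a$
uniformly from $\{1,\dots,N_1\}$, independently for different $a$. The positions $S_a$ are
overwritten with $\xi_a$ in the first $J_a$ of these frames and with $\xi'_a$ in the others. The
other senders do not need to know $J_a$, so this is a product of local channels. There remain
$N_0=N-MN_1=N(1-o(1))$ untouched frames. Each sender then performs the last step of
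Section \ref{sec:protocol} on all $N$ frames, and puts the fewer than $\ell$ leftover copies in the
environment. This defines $\mathcal N_i$, with output $\bigoplus_\lambda U_\lambda$.

The overwriting acts on $o(n)$ copies, so its environment needs $o(n)$ qubits. A conjugacy class of
$\Gamma$ is specified by a partition of $N$ and a conjugacy class of $S_k$ for each part. Hence
$\Gamma$ has at most $2^{N(k+1)}$ irreducible representations. By Cauchy--Schwarz and
$\sum_\lambda(\dim V_\lambda)^2\le|\Gamma|=(k!)^NN!$,
\[
 \log\sum_\lambda\dim V_\lambda\le\tfrac12\big[Nk\log k+N\log N+N(k+1)\big]=\tfrac12nr+o(n),
\]
where we used \eqref{eq:param}. The environments therefore have the required size.

Let $\cP$ average over all permutations of the $W$ parts of the frames that occur in its argument.
Averaging first over some of the frames does not change the result, so
\begin{equation}\label{eq:sub}
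 \|\cP[X\ox Y]\|_1\le\|\cP[X]\|_1\,\|Y\|_1 .
\end{equation}
The output of the last encoding step is unchanged if an element of $\Gamma$ is first applied to all
the senders' inputs. Averaging over this element applies $\cP\circ\cS^{\ox N}$. Thus the output is
obtained, by a channel on the $W$ side, from $\cP[\Omega^{\ox N_0}\ox\Psi]$, where
\[
 \Psi=\bigotimes_{a=1}^M\frac1{N_1}\sum_{J=1}^{N_1}\Theta_a^{\ox J}\ox\Theta_a'^{\,\ox(N_1-J)} .
\]
Let $Z$ be the $W$ marginal of $\Psi$. By the triangle inequality, it suffices to prove that
\begin{align}
 \big\|\cP\big[\Omega^{\ox N_0}\ox(\Psi-Z\ox T^{\ox MN_1})\big]\big\|_1&\to0,\label{eq:goal1}\\
 \big\|\cP\big[(\Omega^{\ox N_0}-\Omega_0^{\ox N_0})\ox Z\big]\big\|_1&\to0.\label{eq:goal2}
\end{align}

\step{Step 4: Permuting the Frames}
For an operator $X$ on a frame, define an operator on one copy of $W^\ell$ and $b$ copies of
$R^\ell$ by
\[
 X_{[b]}=\sum_{j=1}^bX^{(j)}\ox T^{[b]\setminus\{j\}},
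\]
where $X^{(j)}$ is $X$ acting on $W^\ell$ and the $j$th copy of $R^\ell$.

\begin{lemma}[Symmetrization estimates]\label{lem:sym}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Theta$ be a state of a frame with marginals $\Xi$ and $T$, and let $Z'$ be a state
on further copies of $W^\ell$. Then
\[
 \big\|\cP[(\Theta^{\ox g}-(\Xi\ox T)^{\ox g})\ox Z']\big\|_1\le
 \sum_{b=1}^g\frac1b\big\|\cP[(\Theta-\Xi\ox T)_{[b]}\ox\Xi^{\ox(b-1)}\ox Z']\big\|_1 .
\]
\item[(b)] If $X$ is centered, then
$\|\cP[X_{[b]}\ox\Sigma^{\ox(c-1)}]\|_1\le\sqrt{b/c}\,\|X\|_2$ for all $b,c\ge1$.
\item[(c)] If $X$ is centered and $\|X\|_2\le\epsilon$, then
$\|\cP[(\Omega_0+X)^{\ox c}-\Omega_0^{\ox c}]\|_1\le2\epsilon$ for all $c\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Phi_b$ be the average of $(\Xi\ox T)^S\ox\Theta^{S^c}$ over the sets $S\subseteq[g]$ of
size $b$. We must bound the contribution of $\Phi_0-\Phi_g$. Deleting a uniform element from a
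uniform set of size $b$ leaves a uniform set of size $b-1$, so
\[
 \Phi_{b-1}-\Phi_b=\mathbb E_{|S|=b}\ \frac1b\sum_{j\in S}
 (\Theta-\Xi\ox T)^{\{j\}}\ox(\Xi\ox T)^{S\setminus\{j\}}\ox\Theta^{S^c}.
\]
Under $\cP$ we may move the $W$ part of frame $j$ to a fixed place in $S$. The sum over $j$ then
becomes $(\Theta-\Xi\ox T)_{[b]}\ox\Xi^{\ox(b-1)}\ox\Theta^{S^c}$. Remove the state $\Theta^{S^c}$
by \eqref{eq:sub} and sum over $b$.

(b) The operator is $1/c$ times a sum of $bc$ terms, one for each placement of the two halves of
$X$. The terms are orthogonal because $X$ is centered, and each has norm $\|X\|_2$.

(c) The operator is the sum of $\cP[X^S\ox\Omega_0^{S^c}]$ over nonempty $S\subseteq[c]$. These
terms are orthogonal, as one sees on the $R$ side. If $|S|=u$, the term is an average of
$\binom cu$ operators of norm at most $\epsilon^u$, one for each set of places taken by the $W$
halves of the $X$'s. These are orthogonal, as one sees on the $W$ side. The squared norm of the
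term is thus at most $\epsilon^{2u}/\binom cu$. The total squared norm is at most
$\sum_{u\ge1}\epsilon^{2u}\le4\epsilon^2$.
\end{proof}

\step{Step 5: Decoupling the Reserved Frames}
Put $X=\Psi-Z\ox T^{\ox MN_1}$, so that $\|X\|_1\le2$. We first show that, for all $c\ge0$,
\begin{equation}\label{eq:hide}
 \|\cP[\Sigma^{\ox c}\ox X]\|_1\le4K^2\sqrt{N_1/(c+1)} .
\end{equation}
Fix the values of the $J_a$. The reserved frames then form at most $2M$ runs, each consisting of at
most $N_1$ copies of one state $\Theta_a$ or $\Theta'_a$. Replace the runs, one at a time, by the
products of their marginals. For each replacement, remove the other runs by \eqref{eq:sub}, apply
Lemma \ref{lem:sym}(a) with $Z'=\Sigma^{\ox c}$, and remove the factor $\Xi^{\ox(b-1)}$ by
\eqref{eq:sub}. By Lemmas \ref{lem:sym}(b) and \ref{lem:structure}(b), the error is at most
\[
 \sum_{b=1}^{N_1}\frac Kb\sqrt{\frac b{c+1}}\le2K\sqrt{\frac{N_1}{c+1}} .
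\]
Summing over the runs and averaging over the $J_a$ proves \eqref{eq:hide}.

The senders have no copies of $\Sigma$ that are independent of the reference. However,
Lemma \ref{lem:structure}(c) lets us write
\[
 \Omega=\tfrac1K(\Omega_0+G')+\big(1-\tfrac1K\big)\Omega''
\]
with $\Omega''$ a state. Hence $\Omega^{\ox N_0}$ is the average of
$(\Omega_0+G')^S\ox\Omega''^{\,S^c}$ over a random set $S$ that contains each frame independently
with probability $1/K$. Remove $\Omega''^{\,S^c}$ by \eqref{eq:sub}. By Lemma \ref{lem:sym}(c) and
\eqref{eq:sub}, replacing $(\Omega_0+G')^S$ by $\Omega_0^S$ costs at most $2\epsilon\|X\|_1$. This
does not require $\Omega_0+G'$ to be positive. Now use \eqref{eq:hide} with $c=|S|$. For a binomial
variable, $\mathbb E\,(|S|+1)^{-1}\le K/N_0$, so Jensen's inequality gives
\[
 \|\cP[\Omega^{\ox N_0}\ox X]\|_1\le4\epsilon+4K^2\sqrt{KN_1/N_0}=4\epsilon+n^{-1/8+o(1)} .
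\]
This proves \eqref{eq:goal1}.

\step{Step 6: Decoupling the Remaining Frames}
The order of tensor factors is irrelevant under $\cP$. The sum over $J_a$ therefore telescopes:
\[
 \cP\Big[(\Xi_a-\Xi_a')\ox\sum_{J=1}^{N_1}\Xi_a^{\ox J}\ox\Xi_a'^{\,\ox(N_1-J)}\Big]
 =\cP\big[\Xi_a^{\ox(N_1+1)}-\Xi_a\ox\Xi_a'^{\,\ox N_1}\big].
\]
Together with \eqref{eq:sub}, this gives
\begin{equation}\label{eq:shift}
 \|\cP[(\Xi_a-\Xi_a')\ox Z]\|_1\le2/N_1 .
\end{equation}

Apply Lemma \ref{lem:sym}(a) with $\Theta=\Omega$, $\Xi=\Sigma$ and $Z'=Z$, and split
$\Omega-\Omega_0$ as in Lemma \ref{lem:structure}(a). In the $b$th norm, $G$ contributes at most
$\epsilon$, by \eqref{eq:sub} and Lemma \ref{lem:sym}(b) with $c=b$. For a pattern $a$ we have
\[
 \big((\Xi_a-\Xi_a')\ox Y_a\big)_{[b]}=(\Xi_a-\Xi_a')\ox\sum_{j=1}^bY_a^{\{j\}}\ox T^{[b]\setminus\{j\}} .
\]
The $b$ terms of the last sum are orthogonal because $Y_a$ is traceless, so its trace norm is at
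most $K\sqrt b$. By \eqref{eq:sub} and \eqref{eq:shift}, the pattern contributes at most
$2K\sqrt b/N_1$. The left side of \eqref{eq:goal2} is therefore at most
\[
 \sum_{b=1}^{N_0}\frac1b\Big(\epsilon+\frac{2K^2\sqrt b}{N_1}\Big)
 \le\epsilon(1+\ln N)+\frac{4K^2\sqrt N}{N_1}.
\]
The first term tends to zero by \eqref{eq:param} and the second is $n^{-1/4+o(1)}$. This proves
\eqref{eq:goal2}, and with it Proposition \ref{prop:dec} and Theorem \ref{thm:inner}. \qed

\step{The Rates in Corollaries \ref{cor:rank} and \ref{cor:pure}}
First take $W_i=A_i$ and $B_i$ trivial. If $p_1,\dots,p_{D'}$ are the nonzero eigenvalues of
$\rho$, then
\[
 I_2(A;R)_\ph=2\log\langle\ph|(\rho\ox\tau)^{-1/2}|\ph\rangle=2\log\sum_j\frac{p_j}{p_j}=2\log D' .
\]
This proves the first assertion of Corollary \ref{cor:rank}.

For Corollary \ref{cor:pure}, let $A_i\to B_iW_i$ dilate the depolarizing channel with parameter
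$\eta$, with output $W_i$. Schumacher compression sends $B_i$ at rate
$H(B_i)\le h(\eta)+2\eta\log d_{A_i}$. Comparing both $\ph$ and $\rho\ox\tau$ with the leading
Schmidt term of $\ph$ gives $\|\ph-\rho\ox\tau\|_1\le2\sqrt p+4p\le6\sqrt p$. Hence
$\|\Delta\|_1\le6\sqrt p$. Since $\sigma\ge\eta^m\one/d_A$, we also have
$\omega^{WR}\le d_A\one\ox\tau\le d_A^2\eta^{-m}\omega_0$. Therefore
\[
 2^{I_2(W;R)}-1=\|\Delta\|_2^2\le\|\Delta\|_1\,\|\omega_0^{-1/2}\Delta\omega_0^{-1/2}\|_\infty
 \le6\sqrt p\,d_A^2\eta^{-m}=6d_A^2\eta ,
\]
and Theorem \ref{thm:inner} gives the stated rates. The other parts of the two corollaries are
proved in Section \ref{sec:outer}.

\section{Multiparty Information}\label{sec:info}

We turn to the tools for Theorem \ref{thm:rel}. In this section $W=W_1\cdots W_l$ with $l\ge2$.
The first lemma says that an operator with small rank and well-mixed marginals has small fidelity
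with every product state.

\begin{lemma}[Fidelity with product states]\label{lem:fid}
Let $\omega\ge0$ be an operator on $W$ of rank at most $D$, with $\omega^{W_i}\le\mu_i\one$ for
each $i$. For every product state $\alpha=\alpha_1\ox\cdots\ox\alpha_l$,
\[
 F(\omega,\alpha)\le(D\mu_1\cdots\mu_l)^{1/l}.
\]
\end{lemma}

\begin{proof}
By the polar decomposition, $\|\omega^{1/2}\alpha^{1/2}\|_1=\Tr[\omega^{1/2}\alpha^{1/2}V]$ for a
partial isometry $V$ of rank at most $D$. Write $\alpha^{1/2}=\alpha^{1/(2l)}\alpha^{(l-1)/(2l)}$.
The Cauchy--Schwarz inequality gives
\[
 F(\omega,\alpha)\le\Tr[\omega\alpha^{1/l}]\ \Tr[VV^\dagger\alpha^{1-1/l}].
\]
Since $VV^\dagger$ is a projector of rank at most $D$, H\"older's inequality bounds the second
factor by $D^{1/l}$. The $\alpha_i$ have a common product eigenbasis, and the classical H\"older
inequality in this basis bounds the first factor by
$\prod_i(\Tr[\omega^{W_i}\alpha_i])^{1/l}\le\prod_i\mu_i^{1/l}$.
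\end{proof}

For a further system $B$, let $\cF$ be the convex hull of the states on $WB$ whose marginal on $W$
is a product over the $l$ parties. This set is compact and contains the maximally mixed state. Put
$D_\cF(\zeta)=\min_{\varsigma\in\cF}D(\zeta\|\varsigma)$.

\begin{proposition}\label{prop:DF}
Every pure state $\psi$ on $WB$ satisfies $D_\cF(\psi)\ge\frac1lI[W]_\psi$.
\end{proposition}

\begin{proof}
Fix $\varsigma\in\cF$ and $\delta>0$. Let $\Pi_i$ and $\Pi_B$ be the $\delta$-typical projectors
for $N$ copies of $\psi^{W_i}$ and $\psi^B$, and set
\[
 \ket{\psi'}=(\Pi_1\ox\cdots\ox\Pi_l\ox\Pi_B)\ket\psi^{\ox N}.
\]
The projectors act on different systems. So the test $\proj{\psi'}\le\one$ accepts $\psi^{\ox N}$
with probability $1-o(1)$, and the marginal $\omega$ of $\psi'$ on $W^N$ satisfies
\[
 \omega^{W_i^N}\le2^{-N(H(W_i)-\delta)}\one,\qquad
 \operatorname{rank}\omega\le\operatorname{rank}\Pi_B\le2^{N(H(W)+\delta)}.
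\]
Here we used $H(B)=H(W)$. The state $\varsigma^{\ox N}$ is a mixture of states whose marginal
$\alpha$ on $W^N$ is a product over the $l$ parties. By monotonicity of the fidelity under partial
trace and Lemma \ref{lem:fid}, the test accepts each of them with probability at most
\[
 F(\omega,\alpha)\le2^{-N(I[W]-(l+1)\delta)/l}.
\]
The same bound holds for their mixture. Data processing under the test now gives
\[
 N\,D(\psi\|\varsigma)\ge(1-o(1))\,\frac Nl\big(I[W]-(l+1)\delta\big)-1 .
\]
Divide by $N$, let $N\to\infty$, and then let $\delta\to0$.
\end{proof}

\section{Relative Entropy of Entanglement}\label{sec:rel}

We now bound the correlations that can survive decoupling. As in \cite[Proposition 6]{HOW}, which
builds on the relative entropy bound for secret key \cite{HHHO}, we first use Uhlmann's theorem to
extract a pure state. Proposition \ref{prop:DF} then takes the place of the conjectured negativity
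estimate of \cite{HOW}.

We need one continuity bound, \cite[Lemma 7]{Winter}. If $\cF$ is a closed convex set of states in
dimension $d$ containing the maximally mixed state, and $\frac12\|\zeta-\zeta'\|_1\le\epsilon\le1$,
then
\begin{equation}\label{eq:cont}
 |D_\cF(\zeta)-D_\cF(\zeta')|\le\epsilon\log d+(1+\epsilon)\,h\Big(\frac\epsilon{1+\epsilon}\Big).
\end{equation}

\begin{proposition}\label{prop:waste}
For every decoupling sequence of local channels $A_i^n\to W_i$ and every $\K\subseteq[m]$,
\[
 I[W_\K]\le|\K|\,\Erel(\rho^{\ox n})+o(n).
\]
\end{proposition}

\begin{proof}
We may assume $|\K|\ge2$. Dilate the channels, and let $E$ consist of all their environments
together with $W_{\Kb}$. The state on $W_\K ER^n$ is pure, and its marginal on $W_\K R^n$ is within
$o(1)$ of $\omega^{W_\K}\ox\tau^{\ox n}$. Let $\psi^{W_\K B}$ purify $\omega^{W_\K}$, with
$d_B=d_{W_\K}$. By Uhlmann's theorem, some channel $E\to B$ produces a state on $W_\K B$ within
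$o(1)$ of $\psi$. Composing it with the dilations gives a channel $\mathcal M:A^n\to W_\K B$ with
$\|\mathcal M(\rho^{\ox n})-\psi\|_1\to0$.

For any input, the $W_\K$ marginal of the output of $\mathcal M$ is given by the original local
channels. Thus $\mathcal M$ maps product states, and hence all fully separable states, into the set
$\cF$ defined for the parties in $\K$. Data processing, \eqref{eq:cont} with $\log d=O(n)$, and
Proposition \ref{prop:DF} give in turn
\[
 \Erel(\rho^{\ox n})\ge D_\cF(\mathcal M(\rho^{\ox n}))\ge D_\cF(\psi)-o(n)
 \ge\frac{I[W_\K]}{|\K|}-o(n). \qedhere
\]
\end{proof}

\step{Example:}
Let $m=2$ and consider the flower state, with purification
\[
 \ket\ph=\frac1{\sqrt{2d}}\sum_{x=1}^d\sum_{j=0}^1\ket{x,j}^{A_1}\ket{x,j}^{A_2}\,U_j\ket x^R,
\]
where $U_0=\one$ and $U_1$ is the Fourier transform. Christandl and Winter \cite{CW} showed that
$\Esq(\rho)=1+\frac12\log d$. Dephasing the bit $j$ gives a separable state $\varsigma$ with
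$\rho\le2\varsigma$, so $\Erel(\rho)\le1$. Theorem \ref{thm:rel} determines the optimal sum rate to
within one qubit for every $d$, whereas the gap left by \eqref{eq:ahs} is unbounded.

\section{Proof of the outer bounds on the rate region}\label{sec:outer}

The claimed inequalities define closed sets, so it suffices to consider an achievable $\vec Q$. Fix
a sequence of codes for it, and let $A_i^n\to C_iW_i$ be minimal dilations of the encoders. Then
$\log d_W=O(n)$.

\step{Step 1: Decoupling and Counting}
This step is the argument of \cite{FQSW,AHS}, which we repeat for completeness. After decoding,
the state on $A^nR^n$ is within $o(1)$ of a pure state, so it is within $o(1)$ of being in a
product with $W$. The decoder does not act on $WR^n$. Hence the channels $A_i^n\to W_i$ form a
decoupling sequence. The Alicki--Fannes inequality \cite{AF} gives $I(W;R^n)=o(n)$, and purity of
$CWR^n$ gives
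\begin{equation}\label{eq:CR}
 I(C;R^n)=2nH(R)-o(n).
\end{equation}

Consider the pure state in which only the senders in $\K$ have encoded. Subadditivity gives
\begin{align*}
 n\sum_{i\in\K}Q_i&\ge\sum_{i\in\K}H(C_i)\ge\sum_{i\in\K}\big[nH(A_i)-H(W_i)\big],\\
 n\sum_{i\in\K}Q_i&\ge H(C_\K A_{\Kb}^n)-H(A_{\Kb}^n)=H(W_\K R^n)-nH(RA_\K).
\end{align*}
Since $H(W_\K R^n)=H(W_\K)+nH(R)-o(n)$, the sum of these inequalities is
\begin{equation}\label{eq:count2}
 \sum_{i\in\K}Q_i\ge c_\K-\frac1{2n}I[W_\K]-o(1).
\end{equation}

\step{Step 2: Relative Entropy}
Insert Proposition \ref{prop:waste} in \eqref{eq:count2} and let $n\to\infty$. This gives the rate
inequalities of Theorem \ref{thm:rel}. The bound on $\Iind$ is Proposition \ref{prop:waste} for
$\K=[m]$. \qed

\step{Step 3: The Other Senders as a Helper}
For Theorem \ref{thm:helper} we ask how much the senders in $\Kb$ can tell Charlie about $R^n$. The
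single-letterization follows the converse of Hsieh and Watanabe for compression with a quantum
helper \cite{HW}, and $g_\K$ is a Lagrangian form of the quantum information bottleneck function
\cite{DHW}. Courtade \cite{Courtade} used strong data processing in a similar way for classical
multiterminal source coding.

Let $U=C_{\Kb}$ and $E=A_\K R$, and consider the state in which only the senders in $\Kb$ have
encoded. Let the subscript $j$ now label copies. Each $U_j=UE_1\cdots E_{j-1}$ is an extension of
the state $\ph^{A_\K R}$ on $E_j$. The chain rule and the independence of the copies give
\begin{align*}
 I(U;R^n)&=\sum_jI(UR_1\cdots R_{j-1};R_j)\le\sum_jI(U_j;R_j)\\
 &\le\mu\sum_jI(U_j;E_j)+n\,g_\K(\mu)=\mu I(U;E^n)+n\,g_\K(\mu)\\
 &\le2n\mu\sum_{i\in\Kb}Q_i+n\,g_\K(\mu).
\end{align*}
Once everyone has encoded, $I(C;R^n)=I(U;R^n)+I(C_\K;R^n|U)$, and the last term is at most
$2n\sum_{i\in\K}Q_i$. Comparison with \eqref{eq:CR} proves Theorem \ref{thm:helper}. \qed

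\begin{proof}[Proof of the converse in Corollary \ref{cor:rank}]
Let $v=\lceil\log D\rceil$, $q=\lfloor D/v\rfloor+1$ and $D'=v(q-1)$. Then
$\max(v,D/2)\le D'\le D$. The source consists of $v$ GHZ states of local dimension $q$, one of
which has suffered a uniformly random nontrivial phase error. Its purification is
\[
 \ket\ph=q^{-v/2}\sum_{x\in\mathbb Z_q^v}\ket x^{A_1}\cdots\ket x^{A_m}\ket{\psi_x}^R,\qquad
 \ket{\psi_x}=\frac1{\sqrt{D'}}\sum_{j=1}^v\sum_{a=1}^{q-1}e^{2\pi\mathrm i\,ax_j/q}\ket j^J\ket a^{R'},
\]
with $R=JR'$. The state of $R$ is maximally mixed, so $\rho$ has rank $D'$ and $H(R)=\log D'$.

We show that $g_{\{i\}}(1/v)\le\log v$. Take any extension $U$ of $\ph^{A_iR}$ and measure $A_i$ in
the standard basis, with outcome $X=(X_1,\dots,X_v)$. Given $X=x$, the system $R$ is in the pure
state $\psi_x$ and is therefore independent of $U$. Now dephase $J$. This is a mixture of $v$
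unitaries, so it raises $H(UR)$ by at most $\log v$ and does not lower $H(R)$. Afterwards $J$ is
uniform and independent of $UX$, and given $J=j$ the system $R'$ is prepared from $X_j$ alone. The
$X_j$ are independent, and hence
\[
 I(U;R)-\log v\le\frac1v\sum_{j=1}^vI(U;X_j)\le\frac1vI(U;X)\le\frac1vI(U;A_iR).
\]

Put $y=\log D'-\frac12\log v$, so that $0\le y\le v$. Theorem \ref{thm:helper} gives
$Q_i+\frac1v\sum_{i'\ne i}Q_{i'}\ge y$ for each $i$. Summing over $i$,
\[
 \sum_iQ_i\ge\frac{my}{1+(m-1)/v}\ge my-m(m-1)\ge m\log D-\frac m2\log v-m^2 . \qedhere
\]
\end{proof}

\step{Remark}
For this source $c_{[m]}=\frac12(mv\log q+\log D')$, which is asymptotic to $\frac m2\log^2D$. Any
extension of $\rho$ comes from an isometry $R\to EE'$. We have $H(A_i|E)=H(X)-I(X;E)$. Since $EE'$
is pure given $X$, we also have $H(A|E)=H(E')-H(E)=I(X;E')-I(X;E)$. Both mutual informations are at
most $\log D'$, so $2\Esq(\rho)\ge mv\log q-m\log D'$. The right side of \eqref{eq:ahs} is thus at
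most $\frac{m+1}2\log D$, as claimed after Corollary \ref{cor:rank}.

\begin{proof}[End of the proof of Corollary \ref{cor:pure}]
By \eqref{eq:count2} and the monotonicity of multiparty information under local channels, every
$\vec Q\in\cR(\rho)$ satisfies
\[
 c_{[m]}-\sum_iQ_i\le\Iind(\rho)\le\tfrac12I[A]_\rho .
\]
Let $\rho$ tend to a pure state $\psi$, and use the rates found in Section \ref{sec:inner}, which
tend to zero. Both sides tend to $\frac12\sum_iH(A_i)_\psi=\Iind(\psi)$. This is positive unless
$\psi$ is a product state. Every neighborhood of $\psi$ contains states of full rank, so the
conjecture fails.
\end{proof}

\section{Discussion}

The FQSW region is not the rate region on an open set of sources, even without auxiliary
entanglement and with the fidelity measured on the whole block. On the other hand, it is always
within $\frac12\Erel^\infty(\rho)$ qubits per sender of the truth. For fixed $m$ and large $D$,
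separating the senders multiplies the worst-case cost of a source of rank $D$ by $m$, to leading
order.

Avis, Hayden and Savov asked whether the true correction term,
$c_{[m]}-\min_{\vec Q\in\cR(\rho)}\sum_iQ_i$, is an entanglement monotone. It is not. Let $\Phi$ be
maximally entangled of Schmidt rank $d\ge3$, let $\ket e$ be an orthogonal flag, and take
$\rho=\frac12\Phi+\frac12(\one_d/d)\ox\proj e$. This state has a purification that is symmetric in
$A_2$ and $R$. For any code, therefore,
\[
 I(W_1;W_2)\le I(W_1;A_2^n)=I(W_1;R^n)=o(n),
\]
and \eqref{eq:count2} shows that the correction is zero. With one classical message, the two
parties can turn $\rho$ into $\frac12\Phi+\frac12\proj{ee}$. This state has rank two and
$c_{[2]}=\frac32+\frac12\log d$. By Corollary \ref{cor:rank}, its correction is at least
$\frac12(\log d-1)>0$.

Several questions remain. We do not know whether $I_2(W;R)$ can be replaced by $I(W;R)$ in
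Theorem \ref{thm:inner}. The two agree when $W=A$ and $\rho$ is proportional to a projector, but
our proof relies on second moments throughout. We have not optimized the dependence on $p$ in
Corollary \ref{cor:pure}. Our proof of Theorem \ref{thm:rel} avoids the negativity conjecture of
\cite{HOW} and does not settle it. Above all, the exact rate region of a general entangled source
is still unknown.

\begin{thebibliography}{99}
\bibitem{SW} D. Slepian and J. K. Wolf, Noiseless coding of correlated information sources,
IEEE Trans. Inf. Theory 19, 471 (1973).
\bibitem{ADHW04} C. Ahn, A. Doherty, P. Hayden and A. Winter, On the distributed compression of
quantum information, arXiv:quant-ph/0403042.
\bibitem{FQSW} A. Abeyesinghe, I. Devetak, P. Hayden and A. Winter, The mother of all protocols:
restructuring quantum information's family tree, Proc. R. Soc. A 465, 2537 (2009).
\bibitem{AHS} D. Avis, P. Hayden and I. Savov, Distributed compression and multiparty squashed
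entanglement, arXiv:0707.2792.
\bibitem{HOW} M. Horodecki, J. Oppenheim and A. Winter, Quantum mutual independence,
arXiv:0902.0912.
\bibitem{BO} F. G. S. L. Brand\~ao and J. Oppenheim, Public quantum communication and
superactivation, arXiv:1005.1975.
\bibitem{MDSFT} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, On quantum
R\'enyi entropies: a new generalization and some properties, J. Math. Phys. 54, 122203 (2013).
\bibitem{MH} K. Matsumoto and M. Hayashi, Universal distortion-free entanglement concentration,
Phys. Rev. A 75, 062338 (2007).
\bibitem{ADJ} A. Anshu, V. K. Devabathini and R. Jain, Quantum communication using coherent
rejection sampling, Phys. Rev. Lett. 119, 120506 (2017).
\bibitem{CMK} D. Cullina, P. Mittal and N. Kiyavash, Fundamental limits of database alignment,
arXiv:1805.03829.
\bibitem{KN} Zeynep K and B. Nazer, Detecting correlated Gaussian databases, arXiv:2206.12011.
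\bibitem{Lami} L. Lami, A solution of the generalised quantum Stein's lemma, arXiv:2408.06410.
\bibitem{Replica} Replica entanglement equals entanglement cost, arXiv:2612.25104.
\bibitem{KLS} R. Koekoek, P. A. Lesky and R. F. Swarttouw, \emph{Hypergeometric Orthogonal
Polynomials and Their $q$-Analogues}, Springer (2010).
\bibitem{HHHO} K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, Secure key from bound
entanglement, Phys. Rev. Lett. 94, 160502 (2005).
\bibitem{Winter} A. Winter, Tight uniform continuity bounds for quantum entropies,
Commun. Math. Phys. 347, 291 (2016).
\bibitem{CW} M. Christandl and A. Winter, Uncertainty, monogamy, and locking of quantum
correlations, IEEE Trans. Inf. Theory 51, 3159 (2005).
\bibitem{AF} R. Alicki and M. Fannes, Continuity of quantum conditional information,
J. Phys. A 37, L55 (2004).
\bibitem{HW} M.-H. Hsieh and S. Watanabe, Fully quantum source compression with a quantum helper,
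arXiv:1504.05227.
\bibitem{DHW} N. Datta, C. Hirche and A. Winter, Convexity and operational interpretation of the
quantum information bottleneck function, arXiv:1810.03644.
\bibitem{Courtade} T. A. Courtade, Outer bounds for multiterminal source coding via a strong data
processing inequality, arXiv:1302.3492.
\end{thebibliography}

\end{document}
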